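\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\newtheorem{lem}{Lemma}
\newtheorem{predl}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{zam}{Remark}

\centerline{\bf CHARACTERIZATIONS OF EXPONENTIALITY BY SUMS}
\centerline{\bf AND ORDER STATISTICS, AND THEIR UNDECIDABILITY}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

In this paper we prove that there is no effective criterion for an equidistribution identity to characterize the exponential law. The setting is the following. Let $X_1,X_2,\ldots$ be positive i.i.d. rv's with df $F$, and let $P$ and $Q$ be two statistics which have the same distribution whenever $F$ is exponential. The identity $P\eqd Q$ \emph{characterizes} the exponential law within a class $\cal C$ if it has no other solutions $F\in\cal C$. Given $P$ and $Q$, one wants to know whether this is so.

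A model example was conjectured by Arnold and Villase\~nor \cite{Ar} and proved by Yanev and Chakraborty \cite{Yanev}:

\emph{Among the laws with analytic densities, only the exponential ones satisfy $\max(X_1,X_2,X_3)\eqd\max(X_1,X_2)+\frac13X_3$.}

Many identities between sums and order statistics have since been treated, one family at a time, see \cite{MO}, \cite{Al} and the references there. Each of them gives a test of exponentiality. One forms the $V$-empirical df's $H_n$ and $G_n$ of $P$ and $Q$, and rejects for large values of
\begin{equation}\label{Dn}
D_n=\sup_{t\ge0}|H_n(t)-G_n(t)|.
\end{equation}
Volkova \cite{Vol} studied this test for the Yanev--Chakraborty identity and singled out consistency, which rests on the characterization, as its merit. The method goes back to Linnik \cite{Lin} and is surveyed in \cite{Nik}.

For the normal law and two linear forms, necessary and sufficient conditions for characterization were found by Linnik \cite{Lin} and Zinger \cite{Zin}. For linear forms with random coefficients a number of particular characterizations are known \cite{ZKM}, \cite{KV}. It is natural to ask for a general theorem of Linnik's kind for the exponential law. We show that no such theorem can be effective.

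Call a statistic \emph{max-plus} if it is obtained from the observations by the three operations of the model example: addition, maximum, and multiplication by a positive constant. Call it \emph{min-max-plus} if the minimum is allowed too; all order statistics are of this kind. An observation may occur several times in a formula. In algorithmic statements the constants are rational. We use four classes of laws on $(0,\infty)$,
$$
{\cal M}\subset{\cal A}\subset{\cal S}\subset{\cal N}.
$$
Here $\cal M$ consists of the finite mixtures of exponential laws, and $\cal A$ of the laws with a density real-analytic on $[0,\infty)$. The class $\cal S$ consists of the laws whose support has endpoints $a,b$ with $2a<b\le\infty$; it contains every law whose support is unbounded or reaches zero. Finally, $\cal N$ is the class of all non-degenerate laws. Our main results are these.

\emph{No algorithm decides whether a max-plus identity characterizes the exponential law within $\cal C$, for any class ${\cal M}\subset{\cal C}\subset{\cal S}$. Already for a single identity with one parameter, the values of the parameter at which the characterization fails can form any recursively enumerable set of positive integers} (Theorem \ref{t2}).

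\emph{No algorithm decides whether the test $D_n$ built on a max-plus identity is consistent against all alternatives in $\cal A$, even when its kernels are non-degenerate} (Theorem \ref{t3}).

\emph{For min-max-plus identities within $\cal N$, the characterization problem is $\Pi^1_1$-complete} (Theorem \ref{t4}).

The last statement is much stronger than undecidability. It also excludes criteria of the form ``a certain computable sequence has no zeros'', and indeed every criterion which applies quantifiers over integers to a computable condition. The first two results are derived from a similar one for linear forms with random coefficients, which needs no assumption on the law of the positive observations (Theorem \ref{t1}). All our identities involve very many observations, and we claim nothing about short ones.

We know of no published undecidability result on characterizations by equidistribution. The closest results concern algebraic differential equations \cite{DL}, difference equations in sequences \cite{PSW}, and conditional independence \cite{Li}. As in \cite{DL} and \cite{PSW}, we start from Hilbert's tenth problem. The difficulty here is that there is only one unknown, which must be a probability law, and only one equation, which must be an equality in distribution. Recovering an integer $n$ from the value of $(x^n-1)/(x-1)$ at $x=1$ is a version of a device known from Denef's work on polynomial rings \cite{Denef}. Summing residues over geometric progressions is standard for $q$-difference equations \cite{CS}. The use of an ``infinitely often'' condition to obtain $\Pi^1_1$-hardness follows Harel \cite{Harel}.

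\section{Linear forms with random coefficients}

By a \emph{relation} we mean a list of positive statistics $C_1,\ldots,C_J$ with signs $\varepsilon_j=\pm1$, where $\sum\varepsilon_j=0$. Its \emph{defect} and its \emph{transform} are
$$
\Delta_F(t)=\sum_j\varepsilon_j\PP(C_j\le t),\qquad \sum_j\varepsilon_j\EE e^{-sC_j},\quad s>0 .
$$
The law $F$ satisfies the relation if the defect, or equivalently the transform, vanishes identically. This says that a randomly chosen statistic with sign $+$ is distributed as a randomly chosen statistic with sign $-$.

Recall that a set of integers is recursively enumerable (r.e.) if some algorithm lists its elements, and that there are r.e. sets with undecidable membership.

\begin{theorem}\label{t1}
Let $W$ be an r.e. set of positive integers. There is a relation between linear forms $C_j=\sum_{k=1}^Na_{jk}X_k$, in which every $a_{jk}$ is a fixed positive integer or one of $c,2c,4c$, such that for every real $c>0$:

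a) all exponential laws satisfy it;

b) if $c\notin W$, no other law on $(0,\infty)$ satisfies it;

c) if $c\in W$, some non-exponential law from $\cal M$ satisfies it.
\end{theorem}

We need two classical results. The first is due to Davis, Putnam, Robinson and Matiyasevich, see \cite{Mat}, and the second to Deny \cite{Deny}.

\begin{predl}\label{DPRM}
Every r.e. set of tuples of non-negative integers is the projection, onto the first coordinates, of the set of integer zeros of a polynomial with integer coefficients. The same is true with non-negative integer zeros.
\end{predl}

\begin{predl}\label{pDeny}
Let the support of a probability measure $\mu$ generate a dense subgroup of $\mathbb R$. Every continuous $h\ge0$ on $\mathbb R$ with $h(y)\equiv\int h(y+x)\mu(dx)$ is a non-negative combination of those $e^{zy}$, $z\in\mathbb R$, for which $\int e^{zx}\mu(dx)=1$.
\end{predl}

Put $L(s)=\EE e^{-sX_1}$ and $\phi(s)=1/(1+s)$. A product $\prod_kL(a_ks)$ is the Laplace transform of $\sum_ka_kX_k$. So we look for a polynomial equation between dilations of $L$. It will have two factors, of which the first is
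$$
\Phi_0(s)=L(2s)L(3s)+L(s)L(2s)-2L(s)L(3s).
$$

\begin{lem}\label{lexp}
$\Phi_0\equiv0$ iff $F$ is exponential.
\end{lem}

\begin{proof}
For $g=1/L$ we have
\begin{equation}\label{Phi0}
\Phi_0(s)=L(s)L(2s)L(3s)\,[g(s)+g(3s)-2g(2s)].
\end{equation}
If this vanishes, apply Proposition \ref{pDeny} to $h(y)=g(e^y)$, with $\mu$ uniform on $\{\ln\frac12,\ln\frac32\}$. By convexity the only real roots of $2^{-z}+(3/2)^z=2$ are $0$ and $1$. Hence $g$ is affine and $F$ is exponential. The converse is clear from (\ref{Phi0}).
\end{proof}

The next lemma is the source of integrality. It reflects the oscillation of lacunary series studied by Hardy \cite{Hardy}.

\begin{lem}\label{lrat}
Let $g:(0,\infty)\to\mathbb C$ be continuously differentiable with $\int_0^\infty|g'|<\infty$. If $R(s)=g(2s)-g(s)$ is a rational function, then so is $g$.
\end{lem}

\begin{proof}
Being bounded, $R$ has no poles on $[0,\infty]$. By partial fractions it is a constant plus a linear combination of the functions
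$$
\phi_{k,\theta}(s)=\Big(s\frac d{ds}\Big)^k\phi(\theta s),\qquad k\ge0,\quad\theta\in\mathbb C\setminus(-\infty,0].
$$
These have integrable derivatives, and $\phi_{k,\theta}(2s)=\phi_{k,2\theta}(s)$. After subtracting a combination of them from $g$, we may therefore assume that
$$
R(s)={\rm const}+\sum_jp_j\Big(s\frac d{ds}\Big)\phi(\theta_js),
$$
where the $p_j$ are polynomials and no ratio $\theta_j/\theta_k$, $j\ne k$, lies in $2^{\mathbb Z}$. For real $\omega$, integration by parts and the beta integral give
$$
(2^{-i\omega}-1)\int_0^\infty s^{i\omega}g'(s)ds=\int_0^\infty s^{i\omega}R'(s)ds=
-\frac{\pi\omega}{\sinh\pi\omega}\sum_jp_j(-i\omega)\theta_j^{-i\omega},
$$
with principal powers. Take $\omega=2\pi l/\ln2$. Then $\sum_jp_j(-2\pi il/\ln2)z_j^l=0$ for all $l\in\mathbb Z$, where the numbers $z_j=\theta_j^{-2\pi i/\ln2}$ are distinct. The sequences $l^kz_j^l$ are linearly independent, so all $p_j$ vanish and $R$ is constant. Since $g(0+)$ exists, $R=0$. Thus $g(s)=g(2^{-l}s)\to g(0+)$ as $l\to\infty$, and $g$ is constant.
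\end{proof}

Now we construct the second factor. By Proposition \ref{DPRM}, $W$ is the set of first coordinates of the integer zeros of some polynomial $\Pi_0(\nu_1,\ldots,\nu_{m-1})$, $m\ge2$. Put
$$
\Pi(\nu)=\Pi_0^2+(\nu_m-3)^2,\qquad r=3m,\qquad\Gamma=\{2^j3^k:\ 0\le j,k\le r\}.
$$
Consider the rational functions
\begin{equation}\label{R}
R(z)=\alpha\sum_{i=1}^m\big[\phi(v_iz)-\nu_i\phi(2\cdot3^i\theta z)+(\nu_i-1)\phi(3^i\theta z)\big].
\end{equation}
All parameters here are \emph{complex}. We require that $\theta,v_i\ne0$, that $\Pi(\nu)=0$, and that none of the $r$ denominators vanishes on $\Gamma\cup\{\nu_1\}$. Let $Y\subset\mathbb C^{|\Gamma|+1}$ be the set of all vectors
$$
\big((R(\gamma))_{\gamma\in\Gamma},\ R(\nu_1)\big).
$$

The set $Y$ is non-empty, since $\Pi$ is not constant. It is constructible by Chevalley's theorem, so its ordinary closure $\overline Y$ equals its Zariski closure \cite[Ch.~I, \S\S8,\,10]{Mum}. It is a cone defined over $\mathbb Q$, of dimension at most $2m+2<|\Gamma|$. Hence $\overline Y$ is the set of common zeros of finitely many non-constant homogeneous polynomials $\Psi_k$ with integer coefficients. Choose integers $e_k\ge1$ which make $\Psi=\sum_k\Psi_k^{2e_k}$ homogeneous. A real vector lies in $\overline Y$ iff it is a zero of $\Psi$. Define
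$$
T(s)=L(4s)-2L(2s)+L(s),\qquad
\Phi_c(s)=\Psi\big((T(\gamma s))_{\gamma\in\Gamma},\ T(cs)\big).
$$

\begin{lem}\label{lmain}
If $c\in W$, then $\Phi_c\equiv0$ for some $F\in\cal M$. Conversely, if $c>0$ and $\Phi_c\equiv0$ for some law $F$ on $(0,\infty)$, then $c\in W$ and $F$ is not exponential.
\end{lem}

\begin{proof}
For an integer $n$ write
$$
\frac{x^n-nx+n-1}{(x-1)^2}=\sum_jb_{n,j}x^j .
$$
For $n\ge0$ the non-zero coefficients are $b_{n,j}=n-1-j$, $0\le j\le n-2$. For $n<0$ they are $b_{n,j}=j-n+1$, $n\le j\le-1$. In particular $b_{n,j}\ge0$.

Let $\nu$ be an integer zero of $\Pi$ with $\nu_1=c$. Since $\nu_m=3$, for a suitable $\alpha>0$ the function
$$
L(s)=\alpha\sum_{i=1}^m\sum_jb_{\nu_i,j}\,\phi(2^j3^is)
$$
is the Laplace transform of a law from $\cal M$. For this law $T(sz)$ is the function (\ref{R}) with $\theta=s$ and $v_i=2^{\nu_i}3^is$. Hence $\Phi_c\equiv0$.

We prove the converse in three steps.

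\emph{Step 1: $L$ is rational.} For each $s>0$ there are functions $R_l$ of the form (\ref{R}), with parameters $\alpha^{(l)},\theta^{(l)},v^{(l)},\nu^{(l)}$, such that as $l\to\infty$
\begin{equation}\label{lim}
R_l(\gamma)\to T(\gamma s)\quad(\gamma\in\Gamma),\qquad R_l(\nu_1^{(l)})\to T(cs).
\end{equation}
Write $R_l(z/s)$ as a ratio of two polynomials in $z$ of degree at most $r$, whose joint vector of coefficients has norm one. Along a subsequence the two polynomials converge to a non-zero pair $(p_s,q_s)$, and
$$
p_s=Tq_s\quad\mbox{on }s\Gamma .
$$
As $|\Gamma|>r$, we have $q_s\not\equiv0$.

The sets $s\Gamma$ and $2s\Gamma$ share $r(r+1)>2r$ points, at which $p_sq_{2s}-p_{2s}q_s$ vanishes. So $p_s/q_s=p_{2s}/q_{2s}$, and similarly with $3s$. Thus $p_s/q_s=p_1/q_1$ for all $s\in2^{\mathbb Z}3^{\mathbb Z}$. For each such $s$ the set $s\Gamma$ contains a point where $q_s\ne0$, and there $p_1=Tq_1$. Infinitely many such $s$ lie in $[1,2]$, and a point belongs to at most $|\Gamma|$ of the sets $s\Gamma$. Hence the analytic function $p_1-Tq_1$ has infinitely many zeros in a compact subset of $(0,\infty)$, and $T=p_1/q_1$. Lemma \ref{lrat}, applied to $L(2s)-L(s)$ and then to $L$, shows that $L$ is rational.

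For arbitrary $s>0$ the polynomial $p_sq_1-p_1q_s$ now vanishes on $s\Gamma$, so $p_s/q_s=T$. Consequently $R_l(z)\to T_s(z):=T(sz)$ locally uniformly outside a finite subset of $\mathbb C$.

\emph{Step 2: $\nu^{(l)}$ tends to an integer vector.} Fix $s$ and put $L_s(z)=L(sz)$. This function is non-constant and bounded on $(0,\infty)$. So it has poles, and all poles of $L_s$ and $T_s$ lie in $\mathbb C\setminus[0,\infty)$. For $\zeta\ne0$ call $2^{\mathbb Z}\zeta$ the orbit of $\zeta$, and put
$$
M(\zeta)=-\mathop{\rm Res}_{z=\zeta}\frac{T_s(z)}z .
$$
Along an orbit, $M$ is the second difference of the corresponding finitely supported sequence for $L_s$. Therefore
\begin{equation}\label{sums}
\sum_{k\in\mathbb Z}M(2^{-k}\zeta)=0,\qquad\sum_{k\in\mathbb Z}kM(2^{-k}\zeta)=0 .
\end{equation}

Pass to a subsequence along which $\theta^{(l)}\to\theta$ and $v_i^{(l)}\to v_i$ on the Riemann sphere. If $\theta\ne0,\infty$, call the points $\zeta_i=-1/(3^i\theta)$ and $\zeta_i/2$, $1\le i\le m$, \emph{marked}. The $m$ pairs lie in different orbits. If $\theta$ is $0$ or $\infty$, no point is marked. Let $\chi(\zeta)$ be the number of $i$ with $-1/v_i=\zeta$. The residue of $\phi(vz)/z$ at $-1/v$ is $-1$. So integration of $R_l(z)/z$ over a small circle about $\zeta$ gives
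\begin{equation}\label{mass}
M(\zeta)=\lim_l\alpha^{(l)}\cdot
\begin{cases}
\chi(\zeta)+\nu_i^{(l)}-1,&\zeta=\zeta_i,\\
\chi(\zeta)-\nu_i^{(l)},&\zeta=\zeta_i/2,\\
\chi(\zeta),&\zeta\mbox{ unmarked}.
\end{cases}
\end{equation}

Take an orbit containing poles of $L_s$, and let $\zeta'$ and $\zeta''$ be those of largest and of smallest modulus, possibly equal. Then $\zeta'$ and $\zeta''/4$ are poles of $T_s$. Their ratio is at least $4$, so one of them, say $\zeta_*$, is unmarked.

We claim that $\chi(\zeta_*)>0$. Otherwise the $R_l$ would be holomorphic in a fixed disc about $\zeta_*$ for large $l$, and so would be their limit. By (\ref{mass}), $\alpha^{(l)}$ then has a finite limit $\alpha$. Moreover $\alpha\ne0$. Otherwise the terms of $R_l$ with poles near $\zeta_*$ would tend to zero on the boundary of the disc, and the limit would again be holomorphic.

If there were no marked points, the sum of $M$ over the orbit of $\zeta_*$ would be a positive multiple of $\alpha$, contrary to (\ref{sums}). Hence $\theta\ne0,\infty$. By (\ref{mass}), $\nu^{(l)}$ converges to some $\nu\in\mathbb C^m$, and $\Pi(\nu)=0$. On the orbit of $\zeta_i$ the equations (\ref{sums}) become
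$$
\sum_k\chi(2^{-k}\zeta_i)=1,\qquad\sum_kk\,\chi(2^{-k}\zeta_i)=\nu_i .
$$
Thus $\nu_i$ is an integer, and the $m$ points $-1/v_j$ are, in some order, the points $2^{-\nu_i}\zeta_i$.

\emph{Step 3: conclusion.} As $\nu$ is an integer zero of $\Pi$, we have $\nu_1\in W$ and $\nu_m=3$. Then $M(\zeta_m)=2\alpha$ and $M(\zeta_m/8)=\alpha$, so $T$ has two poles with ratio $8$. For an exponential law this does not happen.

All parameters of $R_l$ converge, and the limits of its poles lie on the ray through $\zeta_*$, which does not contain $\nu_1>0$. So (\ref{lim}) gives $T(cs)=T(\nu_1s)$. The integer $\nu_1$ may depend on $s$, but one value serves for infinitely many $s$, and hence for all. The finite non-empty set of poles of $T$ is then invariant under multiplication by $c/\nu_1$. Hence $c=\nu_1\in W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The product $\Phi_0\Phi_c$ is a homogeneous polynomial with integer coefficients in $L(cs),L(2cs),L(4cs)$ and finitely many $L(ks)$ with positive integers $k$. Let $N$ be its degree, and write it as a sum of monomials with signs $\pm1$. The signs add up to zero, because $\Phi_0$ vanishes when all its variables equal $1$. So $\Phi_0\Phi_c$ is the transform of a relation of the required form. By analyticity it vanishes identically iff one of its factors does. It remains to apply Lemmas \ref{lexp} and \ref{lmain}.
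\end{proof}

\section{Statistics composed of sums and maxima}

Now we remove the randomization, using only the operations of the Yanev--Chakraborty identity.

\begin{theorem}\label{t2}
Let $W$ be an r.e. set of positive integers. There are max-plus statistics $P_c,Q_c$, given by two fixed formulae whose constants are rational functions of $c$ over $\mathbb Q$, such that for every real $c>0$:

a) $P_c\eqd Q_c$ for all exponential laws;

b) if $c\notin W$, the identity has no other solutions in $\cal S$;

c) if $c\in W$, it has a non-exponential solution in $\cal M$.

Consequently, for any class ${\cal M}\subset{\cal C}\subset{\cal S}$ it is undecidable whether a max-plus identity characterizes the exponential law within $\cal C$, even for a certain fixed number of observations.
\end{theorem}

Consider a relation whose statistics are max-plus functions of the same observations $X_k$ and satisfy, for some $\Lambda\ge1$,
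\begin{equation}\label{comp}
\Lambda^{-1}\max_kX_k\le C_j\le\Lambda\max_kX_k,\qquad j=1,\ldots,J.
\end{equation}
Put $\eta=1/(4\Lambda^2)$ and $\kappa=\eta/(2\Lambda)$. Take further independent observations $U_1,\ldots,U_J$ from $F$ and define
\begin{gather}
K=\max\Big\{\tfrac23\max_{j<k}(U_j+U_k),\ \max_j(U_j+\kappa C_j)\Big\},\nonumber\\
P=\max\Big\{K,\ \max_{j:\,\varepsilon_j=-1}\frac{U_j}{1-\eta}\Big\},\qquad
Q=\max\Big\{K,\ \max_{j:\,\varepsilon_j=1}\frac{U_j}{1-\eta}\Big\}.\label{PQ}
\end{gather}

\begin{lem}\label{lcap}
For every $F$ and $t>0$,
\begin{equation}\label{cap}
\PP(P\le t)-\PP(Q\le t)=\int_{((1-\eta)t,\,t]}\Delta_F\Big(\frac{t-u}\kappa\Big)F^{J-1}\Big(\frac{3t}2-u\Big)\,dF(u).
\end{equation}
\end{lem}

\begin{proof}
We claim that the event $E_j=\{K\le t,\ U_j>(1-\eta)t\}$ is given by the conditions
$$
U_j>(1-\eta)t,\qquad U_j+\kappa C_j\le t,\qquad U_k\le\tfrac32t-U_j\quad(k\ne j).
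$$
They are clearly necessary. For $k\ne j$ they imply
$$
U_k<(\tfrac12+\eta)t\le\tfrac34t,\qquad\kappa C_k\le\Lambda^2\kappa C_j<\Lambda^2\eta t=\tfrac14t,
$$
so the remaining inequalities in $K\le t$ follow. Since $\frac34\le1-\eta$, we also see that the events $E_j$ are disjoint. Hence the left side of (\ref{cap}) equals $\sum_j\varepsilon_j\PP(E_j)$. Conditioning on $U_j$ gives the right side.
\end{proof}

Given any relation, let $C_k'$ be the same statistics computed from a second, independent set of observations. The statistics $\max(C_j,C'_k)$ with signs $\varepsilon_j\varepsilon_k$ form a relation with defect $\Delta_F^2$. We call it the \emph{square} of the given one.

\begin{proof}[Proof of Theorem \ref{t2}]
Take the square of the relation from Theorem \ref{t1}, and denote its defect by $\Delta\ge0$. It satisfies (\ref{comp}) with $\Lambda$ a fixed integer multiple of $c+1/c$. Let $P_c,Q_c$ be given by (\ref{PQ}). Parts a) and c) follow at once from (\ref{cap}).

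For b), let $P_c\eqd Q_c$ under a law whose support has endpoints $a,b$ with $b>2a$. Integrate (\ref{cap}) in $t$ and use Fubini's theorem. For $F$-almost every $u$ the integrand vanishes for almost all $t\in[u,(1+\eta)u]$. If $u>2a$, then $F(\frac32t-u)\ge F(u/2)>0$ there. By right-continuity $\Delta=0$ on $[0,\eta u/\kappa)=[0,2\Lambda u)$.

Letting $u$ approach $b$, we get $\Delta=0$ on $[0,2\Lambda b)$. If $b<\infty$, then also $\Delta=0$ on $[\Lambda b,\infty)$, by (\ref{comp}) and because the signs add up to zero. So $\Delta\equiv0$, and Theorem \ref{t1} applies.

For the last assertion take $W$ with undecidable membership.
\end{proof}

\begin{zam}\rm
Within $\cal M$ the theorem is sharp. Split the positive orthant into simplicial cones on which $P$ and $Q$ are linear. For a mixture of $k$ exponential laws, this expresses the Laplace transforms of $P$ and $Q$ as explicit rational functions of $s$, the weights and the rates. So one can decide whether the exponential law satisfies the identity. By Tarski's decision procedure for the reals one can also decide, for each $k$, whether some non-exponential mixture with $k$ components satisfies it. Hence the positive integers $c$ at which the characterization fails within $\cal M$ always form an r.e. set. For undecidable $W$ it also follows that the least number of components in a counterexample is bounded by no computable function of $c\in W$.
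\end{zam}

\section{Consistency of the Kolmogorov-type statistic $D_n$}

Let $P$ and $Q$ depend on $d$ observations. For fixed $t$, the difference $H_n(t)-G_n(t)$ in (\ref{Dn}) is the $V$-statistic whose kernel $\Xi(\cdot\,;t)$ is the symmetrization of $\mathbf1\{P\le t\}-\mathbf1\{Q\le t\}$. Let $\xi(x;t)=\EE(\Xi\mid X_1=x)$ be its projection. The family of kernels is \emph{non-degenerate} if $\sup_t\EE\xi^2(X_1;t)>0$ under the exponential law. This is the condition under which large deviations and Bahadur efficiencies are calculated in \cite{Vol}, \cite{Nik}.

The sets $\{P\le t\}$ are nested, and so are the sets $\{Q\le t\}$. Hence the central limit theorem for $U$-processes over Vapnik--Chervonenkis classes applies \cite{AG}, see also \cite{Silv}. As the $U$- and $V$-versions differ by $O(1/n)$ uniformly in $t$, it gives the following.

\begin{predl}\label{pclt}
For every $F$ the process $\sqrt n\,(H_n(t)-G_n(t)-\EE\,\Xi(\cdot\,;t))$ converges weakly, in the uniform norm, to a tight centered Gaussian process with variance $d^2\,{\rm Var}\,\xi(X_1;t)$.
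\end{predl}

The statistic $D_n$ is scale-invariant. Fix any level in $(0,1)$, and reject exponentiality when $D_n$ exceeds the corresponding upper quantile $k_n$ of its null distribution.

\begin{theorem}\label{t3}
Let $W$ be an r.e. set of positive integers. Let $D_n$ be built on the max-plus statistics (\ref{PQ}) for the relation of Theorem \ref{t1} itself, without squaring. Then for every $c>0$ the kernels are centered and non-degenerate under the exponential law, and:

a) if $c\notin W$, the test is consistent against every non-exponential $F\in\cal A$;

b) if $c\in W$, its power tends to zero for some non-exponential $F\in\cal M$.

Hence consistency against all alternatives in $\cal A$ is undecidable for such tests.
\end{theorem}

\begin{proof}
The kernels are centered by (\ref{cap}). If $F\in\cal A$ has density $f$, then $F$ is strictly increasing on $[0,\infty)$, and
$$
\PP(C_j\le t)=t^N\int_{x\ge0,\ C_j(x)\le1}\prod_kf(tx_k)\,dx
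$$
is analytic on $[0,\infty)$. A non-zero analytic function on $[0,\infty)$ has a constant sign on some interval $(0,t_0)$. This gives the following observation.

\smallskip
$(*)$ \emph{If $F\in\cal A$, and a non-zero function analytic on $[0,\infty)$ stands in place of $\Delta_F$, then the integral in (\ref{cap}) is non-zero for small $t>0$.}
\smallskip

We shall also use that, if the kernel is centered under $F_0$ and $F_\theta=(1-\theta)F_0+\theta F_1$, then
\begin{equation}\label{der}
\frac{\partial}{\partial\theta}\,\EE_{F_\theta}\Xi(\cdot\,;t)\Big|_{\theta=0}=d\int\xi(x;t)\,dF_1(x),
\end{equation}
where $\xi$ is computed under $F_0$.

To prove non-degeneracy, let $F_0$ and $F_1$ be exponential with means $1$ and $2$. The defect $\Delta_{F_\theta}$ is a polynomial in $\theta$ with bounded analytic coefficients and no constant term. Let $\dot\Delta$ be its linear coefficient. By (\ref{Phi0}) the transform of $\dot\Delta$ equals
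$$
\Phi_c(s)\,\phi(s)\phi(2s)\phi(3s)\,[\dot g(s)+\dot g(3s)-2\dot g(2s)],\qquad\dot g(s)=\frac{s(1+s)}{1+2s},
$$
where $\Phi_c$ is computed under $F_0$. The function $\dot g$ is strictly concave, and $\Phi_c\not\equiv0$ by Lemma \ref{lmain}. So $\dot\Delta\not\equiv0$. By (\ref{cap}), $(*)$ and (\ref{der}), we have $\int\xi(x;t)dF_1(x)\ne0$ for small $t$. As $F_0$ and $F_1$ are equivalent, the family is non-degenerate.

By Proposition \ref{pclt} the null limit of $\sqrt nD_n$ is therefore finite and has no atom at zero. Hence, for large $n$, the numbers $\sqrt nk_n$ are bounded away from zero and infinity.

Let $c\notin W$ and let $F\in\cal A$ be non-exponential. Then $\Delta_F\not\equiv0$. By $(*)$, $D_n$ tends in probability to a positive constant, which proves a).

Let $c\in W$, let $F_0$ be the mixture from Lemma \ref{lmain}, and let $F_1$ be the unit mass at $x>0$. Under $F_\theta$ the quantity $\Phi_c(s)$ is a sum of even powers of polynomials in $\theta$ vanishing at zero, so it is $O(\theta^2)$. Thus the constant and linear coefficients of $\Delta_{F_\theta}$ vanish. By (\ref{cap}) and (\ref{der}), $\xi(x;t)=0$ for all $x$ and $t$. Now Proposition \ref{pclt} gives $\sqrt nD_n\to0$ in probability under $F_0$, which proves b).
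\end{proof}

\section{Exact complexity of the characterization problem}

When minima are allowed, any relation can be replaced by a single identity, for all non-degenerate laws at once.

\begin{lem}\label{lmin}
From a relation between min-max-plus statistics one can effectively construct min-max-plus statistics $P,Q$ such that $F\in\cal N$ satisfies the relation iff $P\eqd Q$.
\end{lem}

\begin{proof}
After squaring we may assume that the defect $\Delta$ is non-negative. Let $A_1,\ldots,A_q$ and $B_1,\ldots,B_q$, $q\ge2$, be the statistics with signs $+$ and $-$. Take new observations $U_1,\ldots,U_q$, and put $V=\max_{i<j}\min(U_i,U_j)$ and $\tau=\max_iU_i-V$. For a statistic $Z$ of still other observations put
$$
P_Z=\max\Big\{V+Z,\ \max_i\min(U_i+Z,\ V+A_i)\Big\},
$$
and define $Q_Z$ in the same way with $B_i$.

If $\tau=0$, both statistics equal $V+Z$. If $\tau>0$, then
$$
P_Z=V+Z+\min\big(\tau,(A_I-Z)_+\big),
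$$
where the index $I$ of the largest $U_i$ is uniform given $(V,\tau)$. So, given $(V,\tau,Z)$, the df's of $P_Z-V-Z$ and $Q_Z-V-Z$ differ at $y$ by $q^{-1}\Delta(Z+y)\mathbf1\{0\le y<\tau\}$. In particular $P_Z\eqd Q_Z$ if $\Delta\equiv0$, and always
\begin{equation}\label{ineq}
\EE e^{-P_Z}-\EE e^{-Q_Z}=\frac1q\,\EE\Big[e^{-V-Z}\int_0^\tau e^{-y}\Delta(Z+y)\,dy\Big]\ge0 .
\end{equation}

Let $Z$ run over copies of all the $A_i$ and $B_i$. Let $P$ and $Q$ be the sums of the corresponding $P_Z$ and $Q_Z$, computed from disjoint sets of observations. If $\Delta\equiv0$, then $P\eqd Q$.

Conversely, if $P\eqd Q$, then equality holds in (\ref{ineq}) for each $Z$. As $F$ is non-degenerate, $\PP(\tau>h)>0$ for some $h>0$. So $\Delta=0$ on $[z,z+h)$ for $\mu$-almost all $z$, where $\mu$ is the sum of the laws of all $A_i$ and $B_i$. Fix $t$. If $\mu((0,t])=0$, then $\Delta(t)=0$. Otherwise let $t'$ be the right endpoint of the support of $\mu$ restricted to $(0,t]$. Then $\mu((t',t])=0$ and $\mu((t'-h,t'])>0$, so $\Delta(t)=\Delta(t')=0$.
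\end{proof}

Applied to Theorem \ref{t1}, the lemma shows that Theorem \ref{t2} holds for min-max-plus statistics with $\cal N$ in place of $\cal S$. But much more is true.

Recall that a set of integers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by one existential quantifier over infinite sequences of integers. The complements of such sets are $\Pi^1_1$. A problem is $\Pi^1_1$-hard if every $\Pi^1_1$ set is computably reducible to it, and $\Pi^1_1$-complete if it is also $\Pi^1_1$ itself. A $\Pi^1_1$-hard set is not arithmetical. We use Kleene's normal form, see \cite[Ch.~16]{Rog}, in which we code the nodes of the trees by integers.

\begin{predl}\label{pKl}
For every $\Sigma^1_1$ set $W$ there are a computable function $a_0(c)$ and a decidable binary relation $\rho$ on the non-negative integers such that $c\in W$ iff there is an infinite sequence $a_0=a_0(c),a_1,a_2,\ldots$ with $\rho(a_k,a_{k+1})$ for all $k$.
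\end{predl}

\begin{theorem}\label{t4}
For every $\Sigma^1_1$ set $W$ of positive integers there is a computable sequence of min-max-plus identities $P_c\eqd Q_c$, $c=1,2,\ldots$, such that:

a) all exponential laws satisfy each of them;

b) if $c\notin W$, there are no other solutions in $\cal N$;

c) if $c\in W$, there is a non-exponential solution with a $C^\infty$ density on $\mathbb R$.

Hence, for min-max-plus identities, the characterization problem is $\Pi^1_1$-hard within every subclass of $\cal N$ that contains all laws on $(0,\infty)$ with $C^\infty$ densities. Within $\cal N$, and within the class of continuous laws, it is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
We shall write a search for the sequence $(a_k)$ into the masses of successive intervals, so that the masses add up to one exactly when the search succeeds infinitely often.

\emph{Step 1: runs and blocks.} By Proposition \ref{DPRM} there is an integer polynomial $\Pi$ such that $\rho(\nu_1,\nu_2)$ holds iff $\Pi(\nu_1,\ldots,\nu_m)=0$ for some non-negative integers $\nu_3,\ldots,\nu_m$. A \emph{run} is an infinite sequence of vectors $\nu$ starting at $(a_0,0,\ldots,0)$. Each move either adds $1$ to one of $\nu_2,\ldots,\nu_m$, or is a \emph{jump} to $(\nu_2,0,\ldots,0)$. A jump is allowed only if $\Pi(\nu)=0$. Clearly $c\in W$ iff some run has infinitely many jumps. After $n$ moves all coordinates are at most $a_0+n$.

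Put $d=m+4$ and $\delta=[8(m+2)(a_0+2)]^{-1}$. A \emph{block} is a real vector $(x;p_0,\ldots,p_{d-1})$. Here $x$ stands for the mass not yet used, and the $p_i$ for the masses of the next $d$ intervals. A block is \emph{regular} if
\begin{equation}\label{reg}
p_{m+2}=(1-2x)(p_0+\cdots+p_{m+1}),\qquad p_{m+3}=0 .
\end{equation}
The \emph{initial} block has $x=1$, $p_1=\delta(1+a_0)$, $p_i=\delta$ for the other $i\le m+1$, and $p_{m+3}=0$; its entry $p_{m+2}>0$ is fixed by $\sum p_i=\frac34$.

A regular block $(x';p')$ is a \emph{successor} of $(x;p)$ if $x'=x-\sum p_i$, $p_0'=p_0/4$, and one of the following holds.

(i) For some $k\in\{2,\ldots,m\}$ we have $p'_k=(p_k+p_0)/4$. Further, $p'_i=p_i/4$ for the other $i\le m$, and $p'_{m+1}=p'_0$.

(ii) The polynomial $p_0^{\deg\Pi}\,\Pi(p_1/p_0-1,\ldots,p_m/p_0-1)$ vanishes. Further, $p_1'=p_2/4$, $p'_i=p'_0$ for $2\le i\le m$, and $p'_{m+1}=x'/8$.

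Consider a chain of successors ${\cal B}_0,{\cal B}_1,\ldots$ starting from the initial block. In ${\cal B}_n$ we have $p_0=\delta4^{-n}$ and $p_i=p_0(1+\nu_i)$, $1\le i\le m$, where $\nu$ is the $n$-th vector of a run. Case (ii) corresponds to a jump, and every run arises in this way.

Let $x_n$ be the first entry of ${\cal B}_n$. We claim that for $n\ge1$
$$
0<x_n\le\tfrac14,\qquad\delta4^{-n}\le\delta2^{1-n}x_n .
$$
This is true for $n=1$, as $x_1=\frac14$. If it is true for $n$, then $p_0,\ldots,p_{d-2}$ are positive in ${\cal B}_n$, and by (\ref{reg})
\begin{equation}\label{loss}
0<\frac{x_n-x_{n+1}}{x_n}\le\beta_n+\tfrac14\mathbf1\{\mbox{move $n$ is a jump}\},\qquad
\beta_n=\frac{(1+a_0+n)2^{1-n}}{4(a_0+2)}\le\frac14 .
\end{equation}
So $x_{n+1}\ge x_n/2$, and the claim holds for $n+1$.

If move $n$ is a jump, then $x_{n+1}\le\frac78x_n$. Since $\sum\beta_n<\infty$, it follows from (\ref{loss}) that \emph{$x_n\to0$ iff the run has infinitely many jumps.}

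\emph{Step 2: the identity.} For a law on $(0,\infty)$ let $S=1-F$, and for $t>0$ put
$$
\sigma_j(t)=S(32^jt/4),\quad y_j=\sigma_j-\sigma_{j+1},\quad
{\cal B}(t,j)=(\sigma_j;y_j,\ldots,y_{j+d-1}).
$$
Call $t$ \emph{occupied} if $S(t)>S(2t)$. We impose two conditions at every occupied $t$.

(A) $S(32^jt/8)=S(32^jt/2)$ for $0\le j\le2d$.

(B) For some $r\in\{0,\ldots,d-2\}$ the block ${\cal B}(t,-r)$ is initial or regular, and ${\cal B}(t,d-r)$ is its successor.

Express conjunctions by sums of squares and disjunctions by products, and multiply by $S(t)-S(2t)$. Our requirement becomes one equation $\Omega(t)\equiv0$. Here $\Omega$ is a polynomial with integer coefficients, computable from $c$, in finitely many values $F(2^kt)$. It vanishes when all these values coincide. So it has no constant term, and its coefficients add up to zero. A monomial $\prod_iF(\gamma_it)$ is the df of $\max_iX_i/\gamma_i$. Hence $\Omega$ is the defect of a relation.

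Add each statistic of this relation to an independent copy of each linear form of the relation with transform $\Phi_0$, and multiply the signs. The transform of the new relation is the product of the two transforms. By analyticity and Lemma \ref{lexp}, its solutions are the exponential laws and the laws with $\Omega\equiv0$. Lemma \ref{lmin} turns it into an identity $P_c\eqd Q_c$, for which a) holds.

\emph{Step 3: proof of c).} Take a run with infinitely many jumps. For $k=nd+r$, $0\le r<d$, spread the mass $p_r$ of ${\cal B}_n$ over $(32^k,2\cdot32^k)$ by a $C^\infty$ bump. The total mass is $1-\lim x_n=1$. We obtain a $C^\infty$ density, which vanishes near zero and so is not exponential.

If $t$ is occupied, then $32^k/2<t<2\cdot32^k$ for some $k=nd+r$ with $r\le d-2$. For every $j$ the interval $[32^jt/8,32^jt/2]$ then lies in $(2\cdot32^{k+j-1},32^{k+j})$, which carries no mass. This gives (A). It also shows that ${\cal B}(t,-r)={\cal B}_n$ and ${\cal B}(t,d-r)={\cal B}_{n+1}$, which gives (B).

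\emph{Step 4: proof of b).} Suppose that $\Omega\equiv0$ for some law on $(0,\infty)$. We must show that $c\in W$. Choose $t_0$ with $S(t_0)>\frac12\ge S(2t_0)$. This point is occupied. The block ${\cal B}(t_0,-r)$ from (B) has $x>\frac12$ and non-negative entries $p_i$, not all zero. So it violates (\ref{reg}) and must be the initial block ${\cal B}_0$. Denote its successor in (B) by ${\cal B}_1$.

Suppose that ${\cal B}_0,\ldots,{\cal B}_{n+1}$ is a chain of successors, and ${\cal B}_{n+1}={\cal B}(t_n,j)$ for an occupied $t_n$ and some $2\le j\le d$. Then $y_j(t_n)>0$. By (A) this mass lies in $(32^jt_n/2,\ 4\cdot32^jt_n]$. Hence one of the three points $32^jt_n\cdot\{\frac12,1,2\}$ is occupied; call it $t_{n+1}$. By (A) again, $\sigma_l(t_{n+1})=\sigma_{l+j}(t_n)$ for $0\le l\le d$. Thus ${\cal B}(t_{n+1},0)={\cal B}_{n+1}$.

Condition (B) at $t_{n+1}$ requires $y_{d-1-r}(t_{n+1})=0$. Since $p_0,\ldots,p_{d-2}$ are positive in ${\cal B}_{n+1}$, this forces $r=0$. Therefore ${\cal B}_{n+2}={\cal B}(t_{n+1},d)$ is a successor of ${\cal B}_{n+1}$.

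By induction we get an infinite chain. Moreover $t_n\to\infty$, and $x_n=S(t_n/4)\to0$. By Step 1 the run has infinitely many jumps, so $c\in W$.

\emph{Step 5: complexity.} Hardness follows from a)--c). For the upper bound, code a df by its values at rational points. Being a non-degenerate df on $(0,\infty)$, being continuous and being exponential are arithmetical properties of the code. So is the identity $P\eqd Q$. Indeed, it means that $\EE e^{-kP}=\EE e^{-kQ}$ for all positive integers $k$, and these expectations are limits of Riemann--Stieltjes sums. The statement that every solution is exponential is therefore $\Pi^1_1$.
\end{proof}

The densities in Theorem \ref{t4}\,c) are not analytic. Within $\cal A$, and for max-plus identities within $\cal S$, we have proved undecidability but have not determined the exact complexity.

\end{document}
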